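\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large UNIVERSAL INEQUALITIES FOR THE COMPLEX ROOTS\\
OF THE BINOMIAL DISTRIBUTION FUNCTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} The binomial tail $G_{n,k}(p)=\mathbf P\{X_{n,p}>k\}$ is a polynomial in $p$. The inequalities of Alfers--Dinges and Serov--Zubkov enclose the root of $G_{n,k}(p)=y$ lying in $(0,1)$. We show that the same entropy function encloses each non-real root, for all $n>k\geqslant0$ and all real $y$, without remainder terms. The reason is that $\Phi^{-1}(G_{n,k}(p))$ maps the upper half-plane conformally onto an explicit domain. In particular, it is operator monotone in $p$, and up to affine changes no transformation except $\Phi^{-1}$ has this property for all $n,k$. An extension to non-identical trials shows that, among polynomials of degree $n$ with only negative zeros, $(1+z)^n$ has the sections with the most zeros in every sector $|\arg z|<\phi$.
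\end{quote}

\bigskip

Let $X_{n,p}$ denote the number of successes in $n$ Bernoulli trials with success probability $p$. Throughout, $0\leqslant k\leqslant n-1$, $a=k+1$, $b=n-k$ and
$$
G_{n,k}(p)=\mathbf P\{X_{n,p}>k\}=\sum_{m=k+1}^n C_n^mp^m(1-p)^{n-m}.
$$
The standard normal distribution function $\Phi$ and its density $\varphi$ are regarded as entire functions. For $\alpha,\beta>0$ consider the equation
\begin{equation}
B_{\alpha,\beta}(p)\stackrel{\rm def}{=}\alpha\ln\frac{\alpha}{(\alpha+\beta)p}+\beta\ln\frac{\beta}{(\alpha+\beta)(1-p)}=\frac{w^2}2. \tag{1}
\end{equation}
For real $w$ let $p_{\alpha,\beta}(w)$ be its root in $(0,1)$ for which $p-\frac{\alpha}{\alpha+\beta}$ has the sign of $w$. The inequalities of D.\,Alfers and H.\,Dinges \cite{AD}, in the form proved by A.\,A.\,Serov and A.\,M.\,Zubkov \cite{SZ}, may be read as an enclosure of a root: if $1\leqslant k\leqslant n-2$, $0<p<1$, $w\in\RR$ and $G_{n,k}(p)=\Phi(w)$, then
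\begin{equation}
p_{a-1,b}(w)<p<p_{a,b-1}(w). \tag{2}
\end{equation}
Analogues for other laws with real parameters are given in \cite{H}. However, the equation $G_{n,k}(p)=y$ has degree $n$, and (2) describes only one of its roots. Does (1) enclose the other roots as well?

For $y=1$ the roots $p\ne1$ are, in the variable $z=p/(1-p)$, the zeros of the section $\sum_{m\leqslant k}C_n^mz^m$. Such zeros have a long history. In the Poisson limit, that is, for sections of $e^z$, G.\,Szeg\H{o} \cite{Sz} found their limit curve and angular distribution. J.\,D.\,Buckholtz \cite{Bu} bounded their distance from this curve, and D.\,J.\,Newman and T.\,J.\,Rivlin \cite{NR} connected them with the zeros of $\Phi$. Asymptotic formulas for individual zeros are given in \cite{BM}, \cite{KKMM}. The binomial case was studied by S.\,Janson and T.\,S.\,Norfolk \cite{JN}, and other functions in \cite{ESV}, \cite{SV}. The closest work is that of N.\,M.\,Temme \cite{T} on the Daubechies polynomials ($a=b$), where the root of (1) with $\Phi(w)=0$ is the first term of an asymptotic expansion of a zero. These results give either a region for all the zeros together or asymptotics of a single zero. We know of no earlier two-sided inequalities for each zero which hold for all $n$ and $k$.

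Here we obtain such inequalities from an exact description of $\Phi^{-1}(G_{n,k}(p))$ for complex $p$. The tools are classical. We cut the half-plane along the curves on which a function is real, as in the nets of A.\,Eremenko and A.\,Gabrielov \cite{EG} and in comb representations of real entire functions \cite{EY}. Then we apply Carleman's principle of domain extension for harmonic measure \cite{GM}.

Let $\HH$ be the open upper half-plane, write $w=u+iv$, and put
$$
E_{\alpha,\beta}=\{w\in\HH:\ -\pi\alpha<uv<\pi\beta\}.
$$
For $w\in E_{\alpha,\beta}$ equation (1), with principal logarithms, has exactly one root in $\HH$ (Lemma 2 below). We denote it again by $p_{\alpha,\beta}(w)$.

The points of $\HH$ at which $\Phi$ is real form disjoint curves $\Gamma_m$, $m=\pm1,\pm2,\ldots$ (Lemma 1). For $m\geqslant1$ the curve $\Gamma_{-m}$ is the mirror image of $\Gamma_m$ in the imaginary axis, and
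\begin{equation}
(m-\tfrac12)\pi<uv<m\pi\quad\text{on }\Gamma_m. \tag{3}
\end{equation}
The function $\Phi$ maps $\Gamma_m$ bijectively onto the real ray
$$
J_m=\{y:(-1)^m(1-y)>0\}\quad(m>0),\qquad J_m=\{y:(-1)^my>0\}\quad(m<0).
$$
For $y\in J_m$ let $w_m(y)$ be the root of $\Phi(w)=y$ on $\Gamma_m$; it does not depend on $n$ and $k$. Let $D_{a,b}$ be the part of $\HH$ between $\Gamma_{-a}$ and $\Gamma_b$. Finally, for $p\in\HH$ put
$$
\theta_0(p)=\arg p,\qquad \theta_1(p)=-\arg(1-p),\qquad \theta(p)=\theta_0(p)+\theta_1(p)=\arg\frac p{1-p}.
$$
Thus $\theta_0,\theta_1$ are the angles at $0$ and $1$ of the triangle with vertices $0,1,p$.

\medskip

\textbf{Theorem 1.} \textit{For all $0\leqslant k\leqslant n-1$ the function $\Phi^{-1}(G_{n,k}(p))$, $0<p<1$, continues analytically to a conformal map of $\HH$ onto $D_{a,b}$. The inverse map $p(w)$ satisfies $G_{n,k}(p(w))=\Phi(w)$ and
\begin{gather}
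\theta_0\bigl(p_{a,b-1/2}(w)\bigr)<\theta_0\bigl(p(w)\bigr)<\theta_0\bigl(p_{a-1/2,b}(w)\bigr), \tag{4}\\
\theta_1\bigl(p_{a-1/2,b}(w)\bigr)<\theta_1\bigl(p(w)\bigr)<\theta_1\bigl(p_{a,b-1/2}(w)\bigr), \tag{5}\\
\theta\bigl(p_{a,b}(w)\bigr)<\theta\bigl(p(w)\bigr)<\theta\bigl(p_{a-1/2,b-1/2}(w)\bigr). \tag{6}
\end{gather}
Each inequality holds at every $w\in D_{a,b}$ where both its sides are defined, so all six hold in $E_{a-1/2,b-1/2}$.}

\textit{For real $y$ the roots of $G_{n,k}(p)=y$ in $\HH$ are exactly the points $p(w_m(y))$ with $-k\leqslant m\leqslant n-k-1$, $m\ne0$, $y\in J_m$. All these $w_m(y)$ lie in $E_{a-1/2,b-1/2}$.}

\medskip

So each non-real root, or its conjugate, lies in a region bounded by two rays from $0$, two rays from $1$ and two circular arcs joining $0$ to $1$. If $p$ tends to a point $p_0\in(0,1)$, then $\theta_1(p)/\theta_0(p)\to p_0/(1-p_0)$ by the law of sines. Hence in the limit (4) and (5) give
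\begin{equation}
p_{a-1/2,b}(w)\leqslant p(w)\leqslant p_{a,b-1/2}(w),\qquad w\in\RR. \tag{7}
\end{equation}
This contains (2), because for real $w$ the root $p_{\alpha,\beta}(w)$ increases in $\alpha$ and decreases in $\beta$. The accuracy of the enclosure is described by the following statement.

\medskip

\textbf{Corollary 1.} \textit{Let $\alpha=k+\frac12$, $\beta=n-k-\frac12$, $\varepsilon=\frac1{2\min(a,b)}$ and $w\in E_{\alpha,\beta}$. Let $z$ and $z^*$ be the values of $p/(1-p)$ at $p(w)$ and at $p_{\alpha,\beta}(w)$, and let $\phi=\arg z^*$. Then
\begin{gather}
(1-\varepsilon)\phi<\arg z<\phi, \tag{8}\\
\left|\ln\frac{|z|}{|z^*|}\right|\leqslant\ln\frac1{1-\varepsilon}+\varepsilon\left|\ln\frac{\beta|z^*|}{\alpha}\right|+\varepsilon\ln\frac1{\cos(\phi/2)}. \tag{9}
\end{gather}}

In particular, $z/z^*=1+O(1/n)$ if $k/n$ stays in a compact subset of $(0,1)$ and $z^*$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$. Nothing is lost near the point $p=k/n$, where the limit curve of the zeros has a corner.

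A real function $f$ on an open interval is \emph{operator monotone} if $f(A_2)-f(A_1)$ is positive semidefinite whenever $A_2-A_1$ is, for Hermitian matrices of any order with spectra in this interval. The next theorem characterizes the normal law by a property of binomial laws with finite $n$.

\medskip

\textbf{Theorem 2.} \textit{Let $\Lambda:(0,1)\to\RR$. The functions $p\mapsto\Lambda(G_{n,k}(p))$ are operator monotone on $(0,1)$ for all $n>k\geqslant0$ if and only if $\Lambda=c\,\Phi^{-1}+d$ with $c\geqslant0$, $d\in\RR$.}

\medskip

We now pass to non-identical trials. For a power series $f$ let $S_kf$ be the sum of its terms of degree at most $k$. Let $N_k(f,\phi)$ be the number of zeros of $S_kf$, with multiplicities, in the sector $|\arg z|<\phi$, $0<\phi\leqslant\pi$. Put
$$
P(z)=\prod_{i=1}^n(1+r_iz),\quad r_i>0,\qquad G_P(z)=1-\frac{S_kP(z)}{P(z)}.
$$
For $z>0$ the value $G_P(z)$ is the probability of more than $k$ successes in independent trials with odds $r_1z,\ldots,r_nz$.

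\medskip

\textbf{Theorem 3.} \textit{For every such $P$ and $0\leqslant k\leqslant n-1$ the function $\Phi^{-1}(G_P(z))$, $z>0$, continues analytically to an injective map of $\HH$ into $D_{a,b}$. Moreover,
\begin{equation}
N_k(P,\phi)\leqslant N_k\bigl((1+z)^{n'},\phi\bigr)\qquad\text{for all integers }n'\geqslant n\text{ and all }0<\phi\leqslant\pi. \tag{10}
\end{equation}}

For $k=2$ and $n'=n$ this is Newton's inequality $c_1^2\geqslant\frac{2n}{n-1}\,c_2$ for the coefficients of $P=\sum c_jz^j$. Letting $n'\to\infty$ turns Szeg\H{o}'s limit distribution into a bound for a whole class of entire functions.

\medskip

\textbf{Corollary 2.} \textit{Let $f(z)=e^{cz}\prod_{i\geqslant1}(1+r_iz)$ with $c\geqslant0$, $r_i\geqslant0$, $\sum r_i<\infty$. Then $N_k(f,\phi)\leqslant N_k(e^z,\phi)$ for all $k\geqslant0$ and $0<\phi\leqslant\pi$, and
\begin{equation}
N_k\Bigl(f,\frac\pi2\Bigr)\leqslant\Bigl(\frac12-\frac1{\pi e}\Bigr)(k+1)+\frac12. \tag{11}
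\end{equation}}

The coefficient of $k$ in (11) cannot be decreased, since $N_k(e^z,\frac\pi2)/k\to\frac12-\frac1{\pi e}$ by \cite{Sz}.

\medskip

The proofs rest on three lemmas. We shall also use Lindel\"of's maximum principle \cite[Ch.~I]{GM}: a bounded harmonic function in a subdomain of $\HH$ is nonnegative if its lower limits are nonnegative at all but finitely many boundary points, $\infty$ being counted as one point. It is then either positive or identically zero.

\medskip

\textbf{Lemma 1.} \textit{The set $\{w\in\HH:\Phi(w)\in\RR\}$ consists of curves $\Gamma_m$ with the properties listed above. They are graphs $u=u_m(v)$, $0<v<\infty$, ordered from left to right by $m$. Let $\Omega_0$ be the domain between $\Gamma_{-1}$ and $\Gamma_1$, and for $m\geqslant1$ let $\Omega_{\pm m}$ be the domain between $\Gamma_{\pm m}$ and $\Gamma_{\pm(m+1)}$. Then $\Phi$ maps each $\Omega_m$ conformally onto the half-plane $(-1)^m\HH$.}

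\medskip

\textsl{Proof.} Consider the Mills ratio
$$
M(w)=\frac{1-\Phi(w)}{\varphi(w)}=\int_0^\infty e^{-wt-t^2/2}\,dt.
$$
For $u\geqslant0$ we have $|M(w)|\leqslant M(0)$. Two integrations by parts show that $M(w)\sim1/w$ as $w\to\infty$ in this half-plane. The substitution $s=wt+t^2/2$ for $w>0$ and analytic continuation give
$$
M(w)=\int_0^\infty e^{-s}(w^2+2s)^{-1/2}\,ds,\qquad u>0.
$$
Hence $-\frac\pi2<\arg M(w)<0$ for $u,v>0$. The same holds for $u=0$, $v>0$, because $\varphi(iv)>0$ and $1-\Phi(iv)=\frac12-i\int_0^v\varphi(it)\,dt$.

So for $u\geqslant0$, $v>0$ the function
$$
A(w)=uv-\arg M(w)
$$
is a continuous branch of $-\arg(1-\Phi(w))$, and $uv<A<uv+\frac\pi2$. The derivative of $-\ln(1-\Phi)$ equals $1/M$, so $\partial A/\partial u=\Im(1/M)>0$. Therefore for $m\geqslant1$ the set $\Gamma_m=\{A=m\pi\}$ is a smooth graph over $0<v<\infty$ and satisfies (3).

We have
$$
|1-\Phi(w)|=(2\pi)^{-1/2}e^{(v^2-u^2)/2}|M(w)|.
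$$
Thus, while $uv$ stays bounded in the first quadrant, $\Phi(w)\to1$ as $u\to\infty$ and $\Phi(w)\to\infty$ as $v\to\infty$. Along $\Gamma_m$ the function $\Phi$ takes values in $J_m$ and is strictly monotone, since $\Phi'\ne0$. So it maps $\Gamma_m$ onto $J_m$. The second quadrant is handled by the identity $\Phi(-\bar w)=1-\overline{\Phi(w)}$.

By construction $\Phi(\Omega_m)\subset(-1)^m\HH$. At finite boundary points of $\Omega_m$ the function $\Phi$ is real, and its limit values at infinity are among $0,1,\infty$. So the map $\Phi:\Omega_m\to(-1)^m\HH$ is proper. It has no critical points, hence is a covering of a simply connected domain, that is, a bijection. The lemma is proved.

\medskip

\textbf{Lemma 2.} \textit{For $w\in E_{\alpha,\beta}$ equation (1) has exactly one root in $\HH$. The map $p_{\alpha,\beta}:E_{\alpha,\beta}\to\HH$ is a conformal bijection and is continuous at finite boundary points. On $\RR$ it agrees with the real root defined above. It takes the sides $uv=-\pi\alpha$ and $uv=\pi\beta$ to $(-\infty,0)$ and $(1,\infty)$ respectively.}

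\medskip

\textsl{Proof.} The derivative of $B=B_{\alpha,\beta}$ is $-\frac\alpha p+\frac\beta{1-p}$. It has positive imaginary part in the convex domain $\HH$, so $B$ is injective there. Also
\begin{equation}
\Im B(p)=\beta\theta_1(p)-\alpha\theta_0(p). \tag{12}
\end{equation}
The rays $(-\infty,0)$ and $(1,\infty)$ are mapped monotonically onto the lines $\Im B=-\pi\alpha$ and $\Im B=\pi\beta$. The interval $(0,1)$ is folded onto $[0,\infty)$ at $p=\frac\alpha{\alpha+\beta}$, and $B\to\infty$ as $p\to0,1,\infty$. Hence $B(\HH)$ is the strip $-\pi\alpha<\Im B<\pi\beta$ slit along $[0,\infty)$.

The map $w\mapsto w^2/2$ takes $E_{\alpha,\beta}$ conformally onto the same slit strip. The branch of $\sqrt{2B}$ with values in $\HH$ extends across the three real intervals with nonzero derivative, which gives the boundary correspondence. The lemma is proved.

\medskip

The next lemma is the central one. It shows that the curves on which $G_P$ is real are arranged in the same way as the curves $\Gamma_m$.

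\medskip

\textbf{Lemma 3.} \textit{The function $\Phi^{-1}(G_P(z))$, $z>0$, has an analytic continuation $g$ which maps $\HH$ injectively into $D_{a,b}$. If $P=(1+z)^n$, then $g(\HH)=D_{a,b}$. In this case $g$ extends analytically, with nonzero derivative, across $(-1,0)$ and $(-\infty,-1)$, and maps these intervals bijectively onto $\Gamma_{-a}$ and $\Gamma_b$.}

\medskip

\textsl{Proof.} Write $G=G_P$. For $z>0$ the $i$-th trial has success probability $p_i=r_iz/(1+r_iz)$, and $\partial G/\partial p_i$ is the probability of exactly $k$ successes in the other trials. Let $d_i>0$ be the coefficient of $z^k$ in $P(z)/(1+r_iz)$. Then
\begin{equation}
G'(z)=\frac{z^k}{P(z)}\sum_{i=1}^n\frac{r_id_i}{1+r_iz}. \tag{13}
\end{equation}
The sum is positive for $z>0$ and has nonzero imaginary part for non-real $z$. So all poles and critical points of $G$ on the Riemann sphere lie in $(-\infty,0]\cup\{\infty\}$, and all critical values are real or infinite.

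It follows that $G$ maps each component of $G^{-1}(\HH)\cup G^{-1}(-\HH)$ conformally onto $\HH$ or $-\HH$. We call these components cells. There are $2\deg G\leqslant2n$ cells; they do not meet the real axis and form conjugate pairs. Thus \emph{at most $n$ cells lie in $\HH$}. The rest of $\HH$ consists of finitely many disjoint open analytic arcs whose ends are critical points. Along each arc $G$ is real, finite and strictly monotone, and $\Im G$ changes sign across it.

Let us list these arcs. We have $G(z)\sim cz^a$ as $z\to0$ and $1-G(z)\sim c'z^{-b}$ as $z\to\infty$, with $c,c'>0$. So there are arcs $\gamma_{-m}$, $1\leqslant m\leqslant a-1$, leaving $0$ in the directions $\arg z=m\pi/a$. There are also arcs $\gamma_m$, $1\leqslant m\leqslant b-1$, leaving $\infty$ in the directions $\arg z=m\pi/b$. By monotonicity,
\begin{equation}
G(\gamma_m)\subset J_m\qquad(-a<m<b,\ m\ne0), \tag{14}
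\end{equation}
and none of these arcs returns to its starting point.

Suppose $a\geqslant2$. Since $G<0$ on $\gamma_{-1}$ and $G(\infty)=1$, this arc ends at a finite negative point. It cuts off a bounded part of $\HH$ containing $\gamma_{-2},\ldots,\gamma_{1-a}$, so these arcs also end at finite negative points. In the same way, if $b\geqslant2$, then $G>1$ on $\gamma_1$ and $G(0)=0$, so $\gamma_1,\ldots,\gamma_{b-1}$ end at finite negative points.

We have found $a+b-2=n-1$ distinct disjoint crosscuts of $\HH$, forming two nested families. They divide $\HH$ into a chain of $n$ domains
$$
V_{1-a},\ldots,V_{-1},V_0,V_1,\ldots,V_{b-1}.
$$
Here $V_0$ adjoins $(0,\infty)$, and $\gamma_m$ separates $V_m$ from its neighbour with index nearer to $0$. Each $V_m$ contains a cell, and it would contain two if another arc passed through it. Since there are at most $n$ cells, each $V_m$ is a cell. As $G'>0$ on $(0,\infty)$, we have $G(V_0)=\HH$, and therefore $G(V_m)=(-1)^m\HH$.

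Using Lemma 1 and (14), define
$$
g=(\Phi|_{\Omega_m})^{-1}\circ G\ \text{ on }V_m,\qquad g=(\Phi|_{\Gamma_m})^{-1}\circ G\ \text{ on }\gamma_m.
$$
Let $z_0\in\gamma_m$, and let $\chi$ be the branch of $\Phi^{-1}$ in a small disc centred at $G(z_0)$ with $\chi(G(z_0))=g(z_0)$. It takes the real diameter into $\Gamma_m$. It takes the half-disc lying in $(-1)^m\HH$ into $\Omega_m$, and the other half-disc into the other domain adjoining $\Gamma_m$. Hence $g=\chi\circ G$ near $z_0$, and $g$ is analytic in $\HH$. The same argument at the points of $(0,\infty)$, which adjoins $V_0$, shows that $g$ continues the real function $\Phi^{-1}(G(z))$. The map $g$ is injective on each $V_m$ and each $\gamma_m$, and their images are disjoint subsets of $D_{a,b}$. This proves the first assertion.

If $P=(1+z)^n$, then $G'$ is proportional to $z^k(1+z)^{-n-1}$ by (13). So every $\gamma_m$ ends at the pole $-1$, equality holds in (14), and $g(\HH)=D_{a,b}$. The intervals $(-1,0)$ and $(-\infty,-1)$ adjoin $V_{1-a}$ and $V_{b-1}$. The function $G$ maps them with nonzero derivative onto $J_{-a}$ and $J_b$. The argument with $\chi$ applies to them too, with $\Gamma_{-a}$ and $\Gamma_b$ in place of $\Gamma_m$. The lemma is proved.

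\medskip

\textsl{Proof of Theorem 1.} The substitution $z=p/(1-p)$ preserves $\HH$. It takes $(-\infty,0)$, $(0,1)$, $(1,\infty)$ to $(-1,0)$, $(0,\infty)$, $(-\infty,-1)$, and $G_{n,k}(p)=G_P(z)$ for $P=(1+z)^n$. So the first assertion follows from Lemma 3. The description of the roots then follows from Lemma 1. By (3), the curves $\Gamma_m$ with $-a<m<b$ lie in $E_{a-1/2,b-1/2}$.

It remains to prove (4)--(6). Let $U$ be any of the domains $D_{a,b}$, $E_{\alpha,\beta}$, and let $p_U:U\to\HH$ be the corresponding map $p(w)$ or $p_{\alpha,\beta}(w)$. The domain $U$ is bounded by $\RR$, a left side lying in $\{u<0\}$ and a right side lying in $\{u>0\}$. Both sides are graphs over $v>0$. By Lemmas 2 and 3, the functions $\theta_0(p_U)$, $\theta_1(p_U)$, $\theta(p_U)$ are harmonic in $U$, take values in $(0,\pi)$, and have the following boundary values:
$$
\begin{array}{c|ccc}
&\text{left side}&\RR&\text{right side}\\ \hline
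\theta_0(p_U)&\pi&0&0\\
\theta_1(p_U)&0&0&\pi\\
\theta(p_U)&\pi&0&\pi
\end{array}
$$

Suppose that each side of $U$ lies strictly to the right of the corresponding side of another such domain $U'$. Then $U\cap U'$ is bounded by $\RR$, the left side of $U$ and the right side of $U'$. The differences
$$
\theta_0(p_U)-\theta_0(p_{U'}),\qquad \theta_1(p_{U'})-\theta_1(p_U)
$$
vanish on $\RR$ and are positive on these two sides. Hence they are positive in $U\cap U'$. By (3), this applies to the pairs
$$
(U,U')=(E_{a-1/2,b},\,D_{a,b})\quad\text{and}\quad(U,U')=(D_{a,b},\,E_{a,b-1/2}),
$$
which gives (4) and (5).

Similarly, if both sides of $U$ lie inside $U'$, then $\theta(p_U)>\theta(p_{U'})$ in $U$. By (3), this applies to both inclusions $E_{a-1/2,b-1/2}\subset D_{a,b}\subset E_{a,b}$ and gives (6). The theorem is proved.

\medskip

\textsl{Proof of Corollary 1.} The upper bound in (8) is contained in (6). On the side $uv=\pi\beta$ of $E_{\alpha,\beta}$ formula (12) gives $\pi\beta\leqslant b\,\theta(p_{a,b}(w))$. On the other side it gives $\pi\alpha\leqslant a\,\theta(p_{a,b}(w))$. Since $\min(\alpha/a,\beta/b)=1-\varepsilon$, the maximum principle yields $\theta(p_{a,b})\geqslant(1-\varepsilon)\theta(p_{\alpha,\beta})$ in $E_{\alpha,\beta}$. Together with (6) this proves (8).

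Regard $h=\ln(z^*/z)$ as an analytic function of $z^*\in\HH$. It has real boundary values on $(0,\infty)$, and $0<\Im h<\pi\varepsilon$ by (8). The Poisson representation of $\Im h$ gives
$$
h(\zeta)=\mathrm{const}+\int_0^\infty\Bigl(\frac1{s+1}-\frac1{s+\zeta}\Bigr)\eta(s)\,ds,\qquad0\leqslant\eta\leqslant\varepsilon.
$$
At $r_0=\alpha/\beta$ we have $w=0$, and (7) gives $\alpha/b\leqslant z\leqslant a/\beta$. So $|h(r_0)|\leqslant-\ln(1-\varepsilon)$. For $r>0$ we have $0\leqslant rh'(r)\leqslant\varepsilon$, whence $|h(r)-h(r_0)|\leqslant\varepsilon|\ln(r/r_0)|$. Finally,
$$
\Re h(re^{i\phi})-h(r)=\int_0^\infty\eta(s)\,\frac{d}{ds}\ln\frac{s+r}{|s+re^{i\phi}|}\,ds.
$$
The logarithm increases from $0$ to $-\ln\cos(\phi/2)$ on $[0,r]$ and decreases back to $0$ on $[r,\infty)$. So the integral is at most $-\varepsilon\ln\cos(\phi/2)$ in absolute value. Adding the three bounds for $r=|z^*|$ gives (9).

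\medskip

\textsl{Proof of Theorem 2.} By Loewner's theorem \cite{D}, a function on an open interval is operator monotone if and only if it continues analytically to $\HH$ with nonnegative imaginary part. As a consequence, an operator monotone function on the whole of $\RR$ is affine. Sufficiency now follows from Theorem 1.

Conversely, the case $n=1$ shows that $\Lambda$ is itself operator monotone, hence continuous. For $n=2k+1\to\infty$ the central limit theorem gives
$$
\Lambda\Bigl(G_{n,k}\Bigl(\frac12+\frac x{2\sqrt n}\Bigr)\Bigr)\to\Lambda(\Phi(x)),\qquad x\in\RR.
$$
The functions on the left are operator monotone on $(-\sqrt n,\sqrt n)$, and pointwise limits preserve matrix inequalities. So $\Lambda\circ\Phi$ is operator monotone on $\RR$, and hence affine and nondecreasing. The theorem is proved.

\medskip

\textsl{Proof of Theorem 3.} The first assertion is part of Lemma 3. Let $g$ and $g_0$ be the maps of this lemma for $P$ and for $P_0=(1+z)^{n'}$, with the same $k$. Then
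$$
g(\HH)\subset D_{a,b}\subset D_{a,n'-k}=g_0(\HH).
$$
So $\psi=g_0^{-1}\circ g$ is an injective analytic map of $\HH$ into itself. It has positive boundary values on $(0,\infty)$ and satisfies $G_{P_0}\circ\psi=G_P$. The bounded harmonic function $\arg z-\arg\psi(z)$ tends to $0$ on $(0,\infty)$ and has nonnegative lower limits on $(-\infty,0)$. Hence $\arg\psi(z)\leqslant\arg z$ in $\HH$.

The zeros of $S_kP$ in $\HH$ are the roots of $G_P=1$, and they are simple by (13). The map $\psi$ takes those with $\arg z<\phi$ to distinct zeros of $S_kP_0$ with $\arg z<\phi$. Both sections are real and have no zeros on $[0,\infty)$, so (10) follows. The theorem is proved.

\medskip

\textsl{Proof of Corollary 2.} We may assume that $\nu=N_k(f,\phi)>0$. Choose $\phi'<\phi$ with $N_k(f,\phi')=\nu$. The function $f$ is a coefficientwise limit of polynomials of the form $\prod(1+r_iz)$. By Hurwitz's theorem one of them, $P$, has $N_k(P,\phi')\geqslant\nu$. Its degree exceeds $k$, since otherwise $S_kP=P$ would have only negative zeros. By (10), $N_k((1+z/n)^n,\phi')\geqslant\nu$ for all large $n$. The zeros of these sections converge to the $k$ zeros of $S_ke^z$, none of which equals $0$. So $S_ke^z$ has at least $\nu$ zeros with $|\arg z|\leqslant\phi'$. This proves the first assertion.

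It is now enough to prove (11) for $f=e^z$. Let $N_k(e^z,\frac\pi2)=2j>0$. For all large $n$ the polynomial $S_k(1+z)^n$ has at least $j$ zeros with $0<\arg z<\frac\pi2$. By Theorem 1 they correspond to distinct points $w_m(1)$, and $1\in J_m$ only for even negative $m$. So for one of these points $w=u+iv$ we have $m\leqslant-2j$, and $-uv>(2j-\frac12)\pi$ by (3). Also
$$
1=|1-\Phi(-\bar w)|\leqslant|\varphi(-\bar w)|\,M(0)=\tfrac12e^{(v^2-u^2)/2},
$$
so $\Re w^2<0$.

Let $\zeta=re^{i\tau}$ be the value of $p/(1-p)$ at $p_{a,b}(w)$. Then $0<\tau<\frac\pi2$ by (6), and (1) takes the form
$$
\frac{w^2}2=(a+b)\ln(1+\zeta)-a\ln\zeta+a\ln\frac a{a+b}+b\ln\frac b{a+b}.
$$
Here $|1+\zeta|>1$ and $b\ln\frac b{a+b}>-a$. Taking real parts, we get $r>\rho=\frac a{e(a+b)}$. Since $\arg(1+re^{i\tau})$ increases with $r$, taking imaginary parts gives
\begin{align*}
(2j-\tfrac12)\pi&<a\tau-(a+b)\arg(1+\rho e^{i\tau})\\
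&=a\Bigl(\tau-\frac{\sin\tau}e\Bigr)+O\Bigl(\frac1n\Bigr)\leqslant a\Bigl(\frac\pi2-\frac1e\Bigr)+O\Bigl(\frac1n\Bigr),
\end{align*}
where $k$ is fixed. Letting $n\to\infty$ proves (11).

\medskip

\textsl{Remark.} The shifts $0$ and $\frac12$ in Theorem 1 are best possible in the following sense. On $\Gamma_b$ we have $uv=b\pi+\arg M(w)$. This tends to $b\pi$ as $v\to0$ and to $(b-\frac12)\pi$ as $v\to\infty$. So if $b-\frac12<\beta<b$, the hyperbola $uv=\pi\beta$ has points on both sides of $\Gamma_b$. By the table of boundary values, for every $\alpha>0$ the difference $\theta_1(p(w))-\theta_1(p_{\alpha,\beta}(w))$ then takes both signs in $D_{a,b}\cap E_{\alpha,\beta}$. The same is true for $\theta_0$ when $a-\frac12<\alpha<a$.

For real $y$ the equation $G_{n,k}(p)=y$ may also have one root in $(-\infty,0)$ and one in $(1,\infty)$. They correspond to the boundary points $w_{-a}(y)$ and $w_b(y)$ of $D_{a,b}$, and (4)--(6) do not estimate them. For large $n$ the expansions of \cite{T} give more digits of a zero than these inequalities do, but they are asymptotic and do not enclose it.

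\end{document}
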